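\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cS}{\langle S\rangle}

\begin{document}
\begin{frontmatter}
\title{Exact Berry--Esseen bounds for self-normalized martingales with arbitrary tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, the largest possible error in the normal approximation of a self-normalized martingale when the tails of its maximal increment and of its conditional variance are prescribed. As a consequence, the sum of moments in the bound of Fan and Shao can be replaced by a moment of the maximal increment, no moment of the conditional variance enters, and the best constant in their bound grows linearly in $p$. We also obtain a bound for martingales that are merely integrable, and a nonuniform bound with a Gaussian factor whose range of exponents is exact. Student's statistic and the autoregressive process are treated as applications.
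\end{abstract}

\begin{keyword}
Self-normalized martingales, Berry--Esseen bounds, quantile functions, nonuniform bounds
\MSC Primary 60G42; 60F05; Secondary 60E15
\end{keyword}
\end{frontmatter}

\section{Introduction}

For independent centered random variables $X_1,\dots,X_n$, the self-normalized sum is the ratio of $\sum X_i$ to $(\sum X_i^2)^{1/2}$. Its normal approximation is well understood. Gin\'e, G\"otze and Mason \cite{GGM} characterized asymptotic normality in the i.i.d.\ case. Bentkus, Bloznelis and G\"otze \cite{BBG} proved a Berry--Esseen bound of the classical order, and Jing, Shao and Wang \cite{JSW} estimated the relative error in the tails.

Now let $(X_i,\F_i)_{i=1,\dots,n}$ be martingale differences, with $\F_0$ arbitrary. Write
\[
S_k=\sum_{i=1}^kX_i,\qquad [S]_k=\sum_{i=1}^kX_i^2,\qquad \cS_k=\sum_{i=1}^k\E[X_i^2|\F_{i-1}],
\]
and put $X^*=\max_{i\le n}|X_i|$ and $W_n=S_n/\sqrt{[S]_n}$, with $0/0=0$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\Delta(Y)=\sup_x|\P(Y\le x)-\Phi(x)|$. For $p>1$, set
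\[
N_n=\sum_{i=1}^n\E|X_i|^{2p}+\E|\cS_n-1|^p .
\]
The estimate $\Delta(S_n)\le C_pN_n^{1/(2p+1)}$ is due to Heyde and Brown \cite{HB} for $p\le2$ and to Haeusler \cite{H} in general. Fan and Shao \cite{FS} deduced from it that
\begin{equation}\label{FS}
\Delta(W_n)\le C_p\,N_n^{1/(2p+1)},
\end{equation}
and showed that the exponent of $N_n$ cannot be increased.

More is known for the standardized martingale $S_n$. If $X^*\le\epsilon\le1/2$ and $\cS_n=1$, the exact rate is $\epsilon|\log\epsilon|$; see Bolthausen \cite{Bo} and the account in Fan \cite{F}, where the upper bound in this form is attributed to Grama. Mourrat \cite{M} and Fan \cite{F} allowed $\cS_n$ to be random. The bounds in \cite{F} involve $\E(X^*)^{2p}$, but they require an almost sure bound on conditional moments. Recently Su and Sun \cite{SS} found the worst-case order, in every dimension, for six classes of increments with bounded, exponential or polynomial tails. In fixed dimension they also found the sharp additional term involving an $L^q$ norm of $\cS_n-1$.

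As for nonuniform bounds, Haeusler and Joos \cite{HJ} gained the factor $(1+|x|^{2p})^{-1}$ for $S_n$, and Grama \cite{G} obtained moderate deviations for $S_n$ in terms of $N_n$. Wu and Kong \cite{WK} extended the bound of \cite{HJ} to a family of random normalizations that does not contain $W_n$. The moderate deviation theorem for $W_n$ in \cite{FGLS} again assumes almost sure bounds on conditional moments.

In this paper we prescribe arbitrary tail bounds for $X^*$ and $|\cS_n-1|$, and we find the largest possible value of $\Delta(W_n)$ up to absolute constants. This strengthens (\ref{FS}) and identifies the order of $C_p$. The same formula holds for $S_n$, where it covers all tails rather than particular classes. We also remove square integrability and prove a nonuniform bound for $W_n$. Almost sure conditions on conditional moments carry information that is not contained in the two tails, and we do not treat them.

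Section \ref{main} contains the results, Section \ref{appl} two applications, and Section \ref{proofs} the proofs. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\section{Main results}\label{main}

Let $Q,R:(0,1)\to[0,\infty)$ be nonincreasing. For a random variable $Y\ge0$, write $Y\prec Q$ if $\P(Y>Q(u))\le u$ for all $u\in(0,1)$. The smallest such $Q$ is the upper quantile function of $Y$. For $r=1,2$ and $0<\eta<1$, define
\begin{align*}
\ell_r(\eta)&=\sqrt{R(\eta)}+\Big(\frac1\eta\int_0^\eta Q(u)^r\,du\Big)^{1/r}+\int_\eta^1\frac{Q(u)}u\,du,\\
\Lambda_r(Q,R)&=\min\Big\{1,\ \inf_{0<\eta<1}\big(\eta+\ell_r(\eta)\big)\Big\}.
\end{align*}

Our first theorem applies to every square-integrable martingale.

\begin{theorem}\label{th1}
Let $\int_0^1Q^2<\infty$. If
\begin{equation}\label{A2}
X^*\prec Q\qquad\text{and}\qquad|\cS_n-1|\prec R,
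\end{equation}
then
\begin{equation}\label{up}
\Delta(W_n)\le C\,\Lambda_2(Q,R).
\end{equation}
Conversely, for every such pair $(Q,R)$ with $\inf Q>0$, some martingale of finite length satisfies (\ref{A2}) and
\begin{equation}\label{low}
|\P(W_n\le0)-\Phi(0)|\ge c\,\Lambda_2(Q,R).
\end{equation}
\end{theorem}

The condition $\inf Q>0$ only ensures that arbitrarily small steps are allowed; $c$ does not depend on this infimum.

To compare Theorem \ref{th1} with (\ref{FS}), put
\[
\kappa(V)=\inf\{t>0:\P(|V-1|>t^2)\le t\}.
\]
By Markov's inequality, $\kappa(V)\le(\E|V-1|^q)^{1/(2q+1)}$ for every $q>0$.

\begin{corollary}\label{co1}
For every $p\ge1$,
\begin{equation}\label{mom}
\Delta(W_n)\le C\Big(p\,\big(\E\max_{i\le n}|X_i|^{2p}\big)^{1/(2p+1)}+\kappa(\cS_n)\Big).
\end{equation}
Moreover, the best constant in (\ref{FS}) satisfies $cp\le C_p\le Cp$ for all $p>1$.
\end{corollary}

Likewise, if $X^*\le\epsilon\le1/2$, the choices $Q\equiv\epsilon$ and $\eta=\epsilon+\kappa(\cS_n)$ give $\Delta(W_n)\le C(\epsilon|\log\epsilon|+\kappa(\cS_n))$.

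In the next theorem the variances may be infinite.

\begin{theorem}\label{th2}
Let $\int_0^1Q<\infty$. If
\begin{equation}\label{A1}
X^*\prec Q\qquad\text{and}\qquad|[S]_n-1|\prec R,
\end{equation}
then $\Delta(W_n)\le C\Lambda_1(Q,R)$. Conversely, if $\inf Q>0$ and $R\ge Q^2$, some martingale of finite length satisfies (\ref{A1}) and $|\P(W_n\le0)-\Phi(0)|\ge c\Lambda_1(Q,R)$.
\end{theorem}

\begin{corollary}\label{co2}
With $\kappa([S]_n)$ in place of $\kappa(\cS_n)$, inequality (\ref{mom}) holds for all $p\ge1/2$. In particular,
\[
\Delta(W_n)\le C\big(\sqrt{\E X^*}+\kappa([S]_n)\big).
\]
\end{corollary}

The last bound tends to zero whenever $\E X^*\to0$ and $[S]_n\to1$ in probability. It is thus a quantitative form of McLeish's central limit theorem \cite{Mc}.

We turn to the dependence of the error on $x$.

\begin{theorem}\label{th3}
Let $p\ge1$ and $M_n=\E(X^*)^{2p}+\E|\cS_n-1|^p$. If $0<\gamma<p/(2p+1)$, then for all real $x$,
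\begin{equation}\label{nonu}
|\P(W_n\le x)-\Phi(x)|\le C_{p,\gamma}\Big(M_n^{1/(2p+1)}e^{-\gamma x^2}+M_n\Big).
\end{equation}
For $p>1$, the inequality is false when $\gamma=p/(2p+1)$, and its last term cannot be multiplied by a function of $x$ that vanishes at infinity. Both negative statements remain true with $N_n$ in place of $M_n$.
\end{theorem}

So the Haeusler--Joos bound does not hold for $W_n$. On the other hand, for any $a<2$, (\ref{nonu}) shows that $\P(W_n>x)/(1-\Phi(x))\to1$ as $M_n\to0$, uniformly for $0\le x\le\sqrt{a\log(1/M_n)}$. This is a self-normalized counterpart of the result in \cite{G}.

The other two usual normalizations behave in the same way.

\begin{theorem}\label{th4}
The assertions (\ref{up}), (\ref{low}), (\ref{mom}) and (\ref{nonu}) are also valid for $S_n/\sqrt{\cS_n}$ and for $S_n$.
\end{theorem}

\section{Applications}\label{appl}

\subsection{Application to Student's $t$-statistic}

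For $n\ge2$, Student's statistic of $X_1,\dots,X_n$ is $T_n=W_n\sqrt{(n-1)/(n-W_n^2)}$. Thus $\{T_n\le x\}=\{W_n\le x_n\}$, where $x_n=x\sqrt{n/(n+x^2-1)}$. We have $|\Phi(x_n)-\Phi(x)|\le C/n$, by the mean value theorem if $x^2\le n$ and by the Gaussian tail bound otherwise. This proves the following.

\begin{corollary}
We have $\Delta(T_n)\le C(\Lambda_r(Q,R)+1/n)$, with $r=2$ under (\ref{A2}) and $r=1$ under (\ref{A1}).
\end{corollary}

If $X_i=Y_i/\sqrt n$ and $|Y_i|\prec Q_0$ for all $i$, one may take $Q(u)=n^{-1/2}Q_0(u/n)$. For instance, if $\sup_i\P(|Y_i|>y)=O(y^{-2p})$ with $p>1$, then
\[
\Delta(T_n)=O\big(n^{-(p-1)/(2p+1)}+\kappa(\cS_n)\big),
\]
although the moments of order $2p$ may be infinite. If the tails are $O(e^{-y^\alpha})$ with $\alpha>0$, the first term becomes $n^{-1/2}(\log n)^{1+1/\alpha}$. These two rates in $n$ are the ones found in \cite{SS} for standardized sums.

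\subsection{Application to the autoregressive process}

Let $Y_0=0$ and $Y_i=\theta Y_{i-1}+\varepsilon_i$ with $|\theta|<1$. The least-squares estimator of $\theta$ is $\widehat\theta_n=\sum_{i=1}^nY_iY_{i+1}/\sum_{i=1}^nY_i^2$.

\begin{theorem}\label{thAR}
Let $(\varepsilon_i,\mathcal G_i)$ be martingale differences with $\E[\varepsilon_i^2|\mathcal G_{i-1}]=\sigma^2>0$. Suppose that, for some $p>2$, the variables $\E[|\varepsilon_i|^{2p}|\mathcal G_{i-1}]$ are bounded by a constant. Then
\[
\Delta\Big(\frac{\widehat\theta_n-\theta}{\sigma}\Big(\sum_{i=1}^nY_i^2\Big)^{1/2}\Big)
=O\Big(n^{-(p-1)/(2p+1)}+\Big(\frac{\log n}n\Big)^{1/4}\Big).
\]
\end{theorem}

In this setting the bound of \cite{FS}, combined with Burkholder's inequality, gives $O(n^{-p/(4p+2)})$. Theorem \ref{thAR} gains a power of $n$ over that rate for every $p>2$.

\section{Proofs of theorems}\label{proofs}

We treat (\ref{A2}) and (\ref{A1}) together. Under (\ref{A2}) put $r=2$ and $V_k=\cS_k$. Under (\ref{A1}) put $r=1$ and $V_k=[S]_k$. Extend $Q$ by zero to $[1,\infty)$. Since $Q$ dominates the quantile function of $X^*$, for $d\ge Q(w)$ we have
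\begin{equation}\label{tail}
\P(X^*>d)\le w,\qquad \E\big[(X^*)^l\ind{X^*>d}\big]\le\int_0^wQ^l\quad(l=1,r).
\end{equation}

\subsection{A pointwise inequality}

All our upper bounds come from the following estimate.

\begin{proposition}\label{prop}
There is an absolute constant $b_0>0$ with the following property. Let $0<\eta<1$, $0<b\le b_0$ and $\ell_r(\eta)\le b$. Let $D$ be one of $1$, $[S]_n$ and $V_n$. Then for all $x$,
\begin{equation}\label{point}
\big|\P(S_n/\sqrt D\le x)-\Phi(x)\big|\le C\Big(\eta+b(1+|x|)e^{-(1-Cb)x^2/2}\Big).
\end{equation}
\end{proposition}

As in Bolthausen \cite{Bo} and Grama and Haeusler \cite{GH}, we follow $\Phi(s/\sqrt\tau)$ along the martingale, where $\tau$ is the remaining variance. Corrected versions of such Gaussian functions are also used in \cite{RM,SS}. Our correction is a shift of $s$, built from the Stieltjes transform of $Q$. It absorbs the Taylor remainder of every increment below a threshold that depends on $(s,\tau)$.

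Fix $\eta$ and $b\le1$ with $\ell_r(\eta)\le b$. For $w>0$ and $j\ge0$, define
\[
H(w)=\int_0^1\frac{Q(u)}{u+w}\,du,\qquad B(j)=H(\eta)-H(\eta e^{j/4}),\qquad\beta=B'.
\]
Then
\begin{equation}\label{Hb}
0\le B\le H(\eta)\le\int_0^1\frac{Q(u)}{\max(u,\eta)}\,du\le b.
\end{equation}
With $w=\eta e^{j/4}$,
\[
\beta(j)=\frac14\int_0^1\frac{wQ(u)}{(u+w)^2}\,du=\frac14\int_0^\infty\frac{Q(wt)}{(1+t)^2}\,dt .
\]
The first formula gives $\beta\le b/4$ and $|\beta'|,|\beta''|\le\beta$. The second shows that $\beta$ is nonincreasing, so that $j\beta(j)\le B(j)\le b$, and that $\beta(j)\ge Q(w)/8$. We record
\begin{equation}\label{beta}
(1+j)\beta(j)\le2b,\qquad 8\beta(j)\ge Q(\eta e^{j/4}).
\end{equation}

Let $K\ge1$ be an absolute constant, to be chosen in Lemma \ref{le1}, and let $h=100Kb$. For $s\in\mathbf R$ and $\tau\ge h^2$, put
\[
z=\frac s{\sqrt\tau},\qquad j=\log\frac\tau{h^2}+\frac{z^2}2,\qquad Z=z+\frac{KB(j)}{\sqrt\tau},\qquad U(s,\tau)=\Phi(Z).
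\]

\begin{lemma}\label{le1}
For a suitable $K$ the following holds. Let $\tau\ge h^2+b^2$, let $\xi$ be a random variable with $|\xi|\le b$, and let $v$ be either $\xi^2$ or $\E\xi^2$. Then
\[
\E U(s+\xi,\tau-v)\le U(s,\tau)+\frac{|\E\xi|}h+\frac{Ce^{-j/2}}{h\tau}\,\E\big(|\xi|-8\beta(j)\big)_+^3 .
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $K$. Put $a=KB(j)$, $\alpha=a/\sqrt\tau$ and $\delta=K\beta(j)/\sqrt\tau$. By (\ref{Hb}) and (\ref{beta}), throughout the region $\tau\ge h^2$,
\begin{equation}\label{small}
0\le\alpha\le1/100,\qquad\delta(1+z^2)\le1/25.
\end{equation}

\emph{Step 1: the drift.} Since $\beta'\le0$, the partial derivatives of $a$ satisfy
\[
a_s=\delta z,\qquad a_{ss}\le K\beta/\tau,\qquad a_\tau=K\beta(1-z^2/2)/\tau .
\]
In particular $|a_s|\le1/50$, and so $|U_s|\le1/h$. Differentiation gives
\begin{align}
U_\tau-\tfrac12U_{ss}
&=\frac{\varphi(Z)}{\sqrt\tau}\Big(a_\tau-\tfrac12a_{ss}+\frac Z{\sqrt\tau}\big(a_s+\tfrac12a_s^2\big)\Big)\nonumber\\
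&\ge\frac{K\beta\varphi(Z)}{\tau^{3/2}}\Big(\frac{1-z^2}2+z(z+\alpha)\Big(1+\frac{\delta z}2\Big)\Big)
\ \ge\ \frac K4\,\beta\,\omega,\label{drift}
\end{align}
where $\omega=\tau^{-3/2}(1+z^2)\varphi(Z)$. Indeed, by (\ref{small}) the last bracket is at least $0.5+0.49z^2-0.011|z|$.

\emph{Step 2: third derivatives.} Fix the values of $\xi$ and $v$. For $0\le t\le1$, let $z(t)$, $j(t)$, $\alpha(t)$, $Z(t)$ be the above quantities at the point $(s+t\xi,\tau-t^2v)$. Without an argument they refer to $t=0$. Put
\[
m=\max(|\xi|,\sqrt v),\qquad\mu=\frac m{\sqrt\tau}\le\frac1{100},\qquad\zeta=1+|z|,\qquad\lambda=1+\zeta\mu .
\]
Let $f(t)=(1-t^2v/\tau)^{-1/2}$. Then $1\le f\le1.01$, $|f'|+|f''|\le C\mu^2$ and $|f'''|\le C\mu^3$. Since $z(t)=(z+t\xi/\sqrt\tau)f(t)$, we get $|z|-\mu\le|z(t)|\le2\zeta$ and
\[
|z^{(i)}(t)|\le C\zeta^{i-1}(\lambda\mu)^i,\qquad i=1,2,3.
\]
From $j(t)=\log(\tau/h^2)-2\log f(t)+z(t)^2/2$ it follows that $|j^{(i)}(t)|\le C(\zeta\lambda\mu)^i$. By (\ref{small}) at the moving point, $K\beta(j(t))/\sqrt\tau\le C\zeta^{-2}$. As $|\beta'|,|\beta''|\le\beta$, the chain rule yields
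\[
\frac K{\sqrt\tau}\Big|\frac{d^i}{dt^i}B(j(t))\Big|\le C\zeta^{i-2}(\lambda\mu)^i,\qquad i=1,2,3.
\]
Leibniz' rule for $\alpha(t)=KB(j(t))f(t)/\sqrt\tau$ now shows that $|Z^{(i)}(t)|\le C\zeta^{i-1}(\lambda\mu)^i$. For $g(t)=\Phi(Z(t))$ we have
$g'''=\varphi(Z)\big((Z^2-1)Z'^3-3ZZ'Z''+Z'''\big)$, evaluated at $t$. Hence
\begin{equation}\label{third}
|g'''(t)|\le C\zeta^2\lambda^3\mu^3\varphi(Z(t)).
\end{equation}

\emph{Step 3: the remainder.} Write $\beta=\beta(j)$. If $m\le16\beta$, then $\zeta\mu\le1$ by (\ref{small}). Thus $\lambda\le2$ and $|Z(t)^2-Z^2|\le C\zeta\mu\le C$, and (\ref{third}) gives
\[
|g'''(t)|\le C_1\beta\omega(\xi^2+v)
\]
with an absolute constant $C_1$. If $m>16\beta$, we use $\lambda\le2\zeta$, $|Z(t)|\ge|z|-1$ and $m\le2(m-8\beta)$. This gives
\[
|g'''(t)|\le\frac{Cm^3e^{-z^2/4}}{\tau^{3/2}}\le\frac{Ce^{-j/2}}{h\tau}\Big((|\xi|-8\beta)_+^3+(\sqrt v-8\beta)_+^3\Big).
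\]
By Taylor's formula,
\[
g(1)\le U+U_s\xi+\tfrac12U_{ss}\xi^2-U_\tau v+\sup_t|g'''(t)| .
\]
Take expectations and recall that $\E v=\E\xi^2$. For $K=\max(1,8C_1)$, the drift (\ref{drift}) absorbs the term containing $C_1$. Finally, $y\mapsto(\sqrt y-8\beta)_+^3$ is convex, so $\E(\sqrt v-8\beta)_+^3\le\E(|\xi|-8\beta)_+^3$.
\end{proof}

We next truncate and stop the martingale. Let $\xi_k=X_k\ind{|X_k|\le b}$. Put $v_k=\xi_k^2$ if $r=1$, and $v_k=\E[\xi_k^2|\F_{k-1}]$ if $r=2$. Define
\[
\bar V_k=\sum_{i\le k}v_i,\qquad T=1+2h^2,\qquad\tau_k=T-\bar V_k,
\]
\[
\nu=n\wedge\min\{k:|X_k|>b\ \text{ or }\ \bar V_k>1+2b^2\}.
\]
Then $\bar V_\nu\le1+3b^2$, and for $1\le k\le\nu$ we have $\tau_{k-1}\ge h^2+b^2$ and $\tau_k\ge h^2$.

\begin{lemma}\label{le2}
The function $\Gamma(x)=\E\,\Phi\big((S_\nu-x)/\sqrt{\tau_\nu}\big)$ satisfies
\[
\Phi\Big(\frac{-h-x}{\sqrt T}\Big)-C\eta\le\Gamma(x)\le\Phi\Big(\frac{h-x}{\sqrt T}\Big)+C\eta .
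\]
\end{lemma}

\begin{proof}
The lower bound is the upper bound for $-S$ and $-x$. Let $U_k$ and $j_k$ be the values of $U$ and $j$ at $(S_k-x,\tau_k)$. Since $0\le KB\le h$, it suffices to prove that $\E U_\nu\le U_0+C\eta$.

We apply Lemma \ref{le1} conditionally on $\F_{k-1}$. Replacing $X_k$ by $\xi_k$ changes $U_k$ by at most $\ind{|X_k|>b}$, and $|\E[\xi_k|\F_{k-1}]|\le\E[|X_k|\ind{|X_k|>b}|\F_{k-1}]$. Hence $\E U_\nu-U_0\le I_1+CI_2/h$, where
\[
I_1=\E\sum_{k\le\nu}\Big(1+\frac{|X_k|}h\Big)\ind{|X_k|>b},\qquad
I_2=\E\sum_{k\le\nu}\frac{e^{-j_{k-1}/2}}{\tau_{k-1}}\big(|\xi_k|-8\beta(j_{k-1})\big)_+^3 .
\]
The sum in $I_1$ has at most one nonzero term. Since $Q(\eta)\le\eta^{-1}\int_0^\eta Q\le b$, (\ref{tail}) gives $I_1\le2\eta$.

To estimate $I_2$, put $P_y=\P(X^*>y)$ and $c_k=h^{1/2}\tau_{k-1}^{-5/4}$. We use
\[
(|\xi_k|-\epsilon)_+^3\le\xi_k^2\int_0^b\ind{\epsilon\le y<|\xi_k|}\,dy\qquad(\epsilon\ge0).
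\]
If $8\beta(j)\le y$, then $P_y\le\eta e^{j/4}$ by (\ref{beta}) and (\ref{tail}). Also $e^{-j/4}\le(h^2/\tau)^{1/4}$ always holds. Applying one of these bounds to each factor of $e^{-j/2}=e^{-j/4}e^{-j/4}$, we obtain
\begin{equation}\label{I2}
I_2\le\int_0^b\frac\eta{P_y}\,\E\sum_{k\le\nu}c_k\xi_k^2\ind{|\xi_k|>y}\,dy,
\end{equation}
where the integrand is zero if $P_y=0$. For $k\le\nu$ we have $c_k\xi_k^2\le1$, and
\[
\sum_{k\le\nu}c_kv_k\le h^{1/2}\int_{h^2}^\infty t^{-5/4}\,dt=4.
\]
Let $\rho$ be the first $k$ with $|X_k|>y$. The variable $c_k\ind{\rho<k\le\nu}$ is $\F_{k-1}$-measurable, and $\E[\xi_k^2-v_k|\F_{k-1}]=0$. So the expectation in (\ref{I2}) is at most
\[
P_y+\E\sum_kc_kv_k\ind{\rho<k\le\nu}\le5P_y .
\]
Therefore $I_2\le5b\eta\le h\eta$.
\end{proof}

\begin{lemma}\label{le3}
The event $G=\{X^*\le b,\ |\bar V_n-1|\le2b^2\}$ satisfies $\P(G^c)\le3\eta$. Moreover, $\P(|D-1|>16b)\le8\eta$ for each $D$ in Proposition \ref{prop}.
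\end{lemma}

\begin{proof}
The events $\{X^*>b\}$ and $\{|V_n-1|>b^2\}$ each have probability at most $\eta$. This settles the case $r=1$, so let $r=2$.

For $d>0$, let $\rho_d$ be the first $k$ with $|X_k|>d$, or $n$ if there is none. By (\ref{tail}),
\[
\E\sum_{k\le\rho_b}\E[X_k^2\ind{|X_k|>b}|\F_{k-1}]\le\E[(X^*)^2\ind{X^*>b}]\le b^2\eta .
\]
On $\{X^*\le b\}$ the sum on the left equals $\cS_n-\bar V_n$. Markov's inequality gives $\P(G^c)\le3\eta$.

It remains to treat $D=[S]_n$. Let $L_k=\sum_{i\le k\wedge\nu}(\xi_i^2-v_i)$ and $L^*=\max_k|L_k|$. On $G$ we have $\nu=n$ and $[S]_n=\bar V_n+L_n$. It is therefore enough to show that $\P(L^*>14b)\le5\eta$. We use a good-$\lambda$ inequality in the manner of Burkholder \cite{Bu}, and we may assume $Q\not\equiv0$.

Fix $w\in[\eta,1)$ and put $d=w^{-1}\int_0^wQ$, so that $Q(w)\le d\le b\le1$. Write $L=L'+L''$, where $L'$ and $L''$ are the compensated sums of $\xi_i^2\ind{|\xi_i|\le d}$ and $\xi_i^2\ind{|\xi_i|>d}$, stopped at $\nu$. On $\{X^*\le d\}$,
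\[
\max_k|L''_k|\le\sum_{i\le\rho_d}\E[\xi_i^2\ind{|\xi_i|>d}|\F_{i-1}].
\]
The right side has mean at most $\E[X^*\ind{X^*>d}]\le wd$. Thus $\P(\max_k|L_k''|>d)\le2w$.

The increments of $L'$ are bounded by $d$, and their conditional variances sum to at most $d^2\bar V_\nu\le4d^2$. For $y\ge0$, let $\sigma$ be the first $k$ with $|L_k|>y$. If $L^*>y+7d$ and $\max_k|L_k''|\le d$, then $\max_{k\ge\sigma}|L'_k-L'_\sigma|>4d$. Kolmogorov's inequality, applied conditionally on $\F_\sigma$, gives
\[
\P(L^*>y+7d)\le\tfrac14\P(L^*>y)+2w .
\]
Let $I$ be the least integer with $2^I\eta\ge1$. We iterate this inequality with $w=2^i\eta$ and the corresponding values $d_i$, for $0\le i<I$. By (\ref{Hb}), $\sum_id_i\le2\int_0^1Q(u)/\max(u,\eta)\,du\le2b$. Hence
\[
\P(L^*>14b)\le4^{-I}+\sum_{i<I}4^{-i}\,2^{i+1}\eta\le5\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $b_0\le1/(100K)$, so that $h\le1$. The ratio $\Phi(-t-1)/\Phi(-t)$ decreases in $t$, and it is less than $1/2$ at $t=0$. Consequently, for $h\le\sigma\le2h$,
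\[
\ind{y\ge0}\le2\Phi\big((y+2h)/\sigma\big)-\Phi(y/\sigma).
\]
The right side is nonnegative for every $\sigma>0$. On $G$ we have $\nu=n$ and $h\le\sqrt{\tau_n}\le2h$.

Put $x'=x-16b|x|$. If $|D-1|\le16b$ and $S_n/\sqrt D\ge x$, then $S_n\ge x'$. By Lemmas \ref{le3} and \ref{le2},
\begin{align*}
\P(S_n/\sqrt D\ge x)&\le2\Gamma(x'-2h)-\Gamma(x')+11\eta\\
&\le2\Phi\Big(\frac{3h-x'}{\sqrt T}\Big)-\Phi\Big(\frac{-h-x'}{\sqrt T}\Big)+C\eta .
\end{align*}
Both arguments of $\Phi$ lie within $Cb(1+|x|)$ of $-x$. On that interval $\varphi\le Ce^{-(1-Cb)x^2/2}$. Hence $\P(S_n/\sqrt D\ge x)-\Phi(-x)$ is at most the right side of (\ref{point}). The same argument for $-S$ and $-x$ bounds $\P(S_n/\sqrt D\le x)-\Phi(x)$ from above. The two estimates give (\ref{point}).
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

Decrease $b_0$ so that $Cb_0\le1/2$ in (\ref{point}). Then $\Delta(S_n/\sqrt D)\le C(\eta+\ell_r(\eta))$ when $\ell_r(\eta)<b_0$, and the same bound is trivial otherwise. Hence
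\begin{equation}\label{upD}
\Delta(S_n/\sqrt D)\le C\Lambda_r(Q,R),\qquad D\in\{1,[S]_n,V_n\},
\end{equation}
which contains both upper bounds.

For the lower bounds, put $\eta=\Lambda_r(Q,R)/2\in(0,1/2]$. We shall construct a martingale satisfying the tail conditions, with $[S]_n>0$, $\cS_n>0$ and
\begin{equation}\label{goal}
\P(S_n>0)\ge1/2+c\eta .
\end{equation}
Cases 1 and 2 below modify the end of the path, as in Haeusler's example \cite{H}. Case 3 adapts Bolthausen's idea \cite{Bo} of using skewed steps near the origin, with a step size that now depends on the scale.

Let $J\ge8$ be a large absolute constant and let $q=(\eta^{-1}\int_0^\eta Q^r)^{1/r}$. We have $\ell_r(\eta)\ge\eta$ and $\int_\eta^{J\eta}Q(u)\,du/u\le q\log J$. So at least one of the following holds:
\[
(1)\ \ R(\eta)\ge\frac{\eta^2}9,\qquad(2)\ \ q\ge\frac\eta{3+3\log J},\qquad(3)\ \ \int_{J\eta}^\infty\frac{Q(u)}u\,du\ge\frac\eta3 .
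\]

We use two building blocks, which depend on a large integer $m$ with $m^{-1/2}\le\inf Q$. Each step uses fresh randomness, and zero steps are inserted to make the length deterministic. The symbol $o(1)$ refers to $m\to\infty$, and $\upsilon$ is uniform on $(0,1)$.
\begin{itemize}
\item A \emph{walk of duration} $t\le1$ consists of $m$ symmetric steps $\pm\sqrt{t/m}$. It adds exactly $t$ to both $[S]$ and $\cS$.
\item A \emph{slide of height} $a\le1$ \emph{with loss} $Y\ge0$, where $\E Y=a$, consists of at most $m$ centered steps. Each step equals $a/m$ with probability $1-1/m$. Otherwise it is distributed as $-(1-1/m)Y$, and the slide ends. With probability $(1-1/m)^m\ge1/4$, the slide adds $a$ to $S$ and $a^2/m$ to $[S]$.
\end{itemize}
In Cases 1 and 2, the event $A$ has probability between $a/3$ and $a/2$ for large $m$, by the central limit theorem.

\emph{Case 1.} Let $a=\eta/3$. Run a walk of duration $1$. On the event $A$ that it ends in $(-a,0]$, add a walk of duration $a^2$. Then $|V_n-1|=a^2\mathbf 1_A\prec R$ and
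\[
\P(S_n>0)\ge1/2+\Phi(-1)a/3-o(1).
\]

\emph{Case 2, $r=2$.} Let $a=\min(\eta,q)/2\ge c\eta$. Run a walk of duration $1-a^2$, and let $A$ be the event that it ends in $(0,a]$. On $A^c$ add a walk of duration $a^2$. On $A$ add the single symmetric step $\pm\lambda Q(a\upsilon)\ind{\upsilon\le1/4}$. Its variance is
\[
\lambda^2a^{-1}\int_0^{a/4}Q^2\ge\lambda^2q^2/4\ge\lambda^2a^2,
\]
so some $\lambda\le1$ makes it equal to $a^2$. Then $\cS_n=1$ and $\P(X^*>Q(u))\le\P(A)\P(a\upsilon<u)\le u$.

If the second walk were also used on $A$, the sum would be positive with probability $1/2+o(1)$. On $A$, that walk leaves the sum positive with conditional probability at most $\Phi(1)+o(1)$, whereas the single step does so with conditional probability at least $7/8$. Since $7/8>\Phi(1)$, (\ref{goal}) follows.

\emph{Case 2, $r=1$.} Take the same $a$. Run a walk of duration $1$. On the event $A$ that it ends in $(-a,0]$, add a slide of height $a$ with loss $\lambda Q(a\upsilon)$, where $\lambda=a^2/\int_0^aQ\le a/q\le1/2$. As above, a loss larger than $Q(u)/2$ occurs with probability at most $u$. If none occurs, then $X^*\le Q(u)$ and
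\[
|[S]_n-1|\le a^2/m+Q(u)^2/4\le Q(u)^2\le R(u).
\]
Thus (\ref{A1}) holds, and $\P(S_n>0)\ge1/2+a/12-o(1)$.

\emph{Case 3.} Here $J\eta<1$, so $\Lambda_r(Q,R)<1$ and some $\eta_0$ satisfies $\eta_0+\ell_r(\eta_0)\le4\eta$. Hence $Q(4\eta)\le Q(\eta_0)\le4\eta$. Let $t_i=2^{-i}$, and let $I\ge1$ be the largest integer with $t_I>J\eta/2$. For $1\le i\le I$, put
\[
\epsilon_i=Q(t_i)/2,\qquad m_i=\lfloor t_i^2/(100\epsilon_i^2)\rfloor .
\]
Then
\begin{equation}\label{eps}
\epsilon_i\le\frac{4t_i}J,\qquad\sum_{i=1}^I\epsilon_i\ge\frac12\int_{J\eta}^1\frac{Q(u)}u\,du\ge\frac\eta6 .
\end{equation}
If $r=2$, let $\chi$ take the values $1$ and $-2$ with probabilities $2/3$ and $1/3$. If $r=1$, let $\chi$ be the negative of this variable.

Begin with a walk of duration $3/4$. Stage $i$ starts when $V=1-t_i^2$. Let $A_i$ be the event that $|S|\le t_i/4$ at that moment. On $A_i$, take independent steps distributed as $\epsilon_i\chi$ until $m_i$ of them have been taken or $|S|>t_i/2$. These skewed steps add at most $t_i^2/25$ to $V$. On both $A_i$ and $A_i^c$, finish the stage with a walk that brings $V$ to $1-t_{i+1}^2$ if $i<I$, and to $1$ if $i=I$. Thus $V_n=1$.

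We claim that $t_i/8\le\P(A_i)\le t_i/2$ when $J$ is large. Suppose this holds for the earlier stages. A step larger than $Q(u)$ then occurs before stage $i$ with probability at most $\sum_{l:\,t_l<u}t_l/2\le u$. Apply (\ref{upD}) with $D=1$ to the martingale up to the start of stage $i$, divided by $\sqrt{1-t_i^2}$. Its distance from the normal law is at most
\[
C\Lambda_r(2Q,0)\le4C\eta\le8Ct_i/J .
\]
The corresponding Gaussian probability of $A_i$ lies between $0.19t_i$ and $0.24t_i$. This proves the claim by induction. The same union bound, over all stages, gives $X^*\prec Q$.

Let $F(s,\tau)=\Phi(s/\sqrt\tau)$ and $F(s,0)=\ind{s>0}$. The sequence $\E F(S_k,1-V_k)$ starts at $1/2$ and ends at $\P(S_n>0)$. Each of the $I+1$ walks changes it by $O(m^{-1/2})$, by the classical Berry--Esseen theorem and the monotonicity of $F$ in $s$.

Consider a skewed step $X$ of stage $i$, taken from $(s,\tau)$, and let $v$ be the corresponding increment of $V$. We have $|s|\le t_i/2$ and $24t_i^2/25\le\tau-v\le\tau\le t_i^2$. Since $F_\tau=F_{ss}/2$, Taylor's formula gives
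\[
F(s+X,\tau-v)=F+F_sX+\frac{F_{ss}}2(X^2-v)+F_{sss}\Big(\frac{X^3}6-\frac{Xv}2\Big)+O\Big(\frac{\epsilon_i^4}{t_i^4}\Big),
\]
with an absolute implied constant. The second and third terms are centered. The mean of $X^3/6-Xv/2$ is $-\epsilon_i^3/3$ if $r=2$ and $-2\epsilon_i^3/3$ if $r=1$. Also
\[
F_{sss}=(s^2/\tau-1)\,\varphi(s/\sqrt\tau)\,\tau^{-3/2}\le-ct_i^{-3}.
\]
By (\ref{eps}), for large $J$ each skewed step therefore raises the conditional mean of $F$ by at least $c\epsilon_i^3/t_i^3$.

By Kolmogorov's inequality, given $A_i$, all $m_i$ steps are taken with probability at least $1-32m_i\epsilon_i^2/t_i^2\ge1/2$. For large $J$ we also have $m_i\ge t_i^2/(200\epsilon_i^2)$. The skewed steps of stage $i$ thus contribute at least $c\,\P(A_i)\,m_i\epsilon_i^3/t_i^3\ge c\epsilon_i$. Summing over $i$, using (\ref{eps}) and taking $m$ large, we obtain (\ref{goal}). \qed

\subsection{Proof of Corollaries \ref{co1} and \ref{co2}}

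Let $Q$ and $R$ be the quantile functions of $X^*$ and $|V_n-1|$. Let $2p\ge r$ and $M=\E(X^*)^{2p}=\int_0^1Q^{2p}$. H\"older's inequality and the bound $Q(u)\le(M/u)^{1/(2p)}$ give
\begin{equation}\label{ellp}
\ell_r(\eta)\le\sqrt{R(\eta)}+(2p+1)(M/\eta)^{1/(2p)} .
\end{equation}
Take $\eta=M^{1/(2p+1)}+\kappa(V_n)$, which we may assume is less than $1$. Then $R(\eta)\le\kappa(V_n)^2$, so
\[
\Lambda_r(Q,R)\le(2p+2)M^{1/(2p+1)}+2\kappa(V_n).
\]
With (\ref{upD}), this proves (\ref{mom}), Corollary \ref{co2} and the bound $C_p\le Cp$.

Now take $Q\equiv\epsilon=e^{-p}$ and $R\equiv0$. Then $\Lambda_2(Q,R)=\min\{1,(p+2)\epsilon\}\ge p\epsilon$. Theorem \ref{th1} provides a martingale with $X^*\le\epsilon$, $\cS_n=1$ and $\Delta(W_n)\ge cp\epsilon$. For this martingale $N_n\le\epsilon^{2p-2}$, whence $N_n^{1/(2p+1)}\le e^{3/2}\epsilon$. Therefore $C_p\ge cp$. \qed

\subsection{Proof of Theorem \ref{th3}}

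By (\ref{ellp}) and Markov's inequality, $\ell_2(\eta)\le(2p+2)(M_n/\eta)^{1/(2p)}$. Put $\lambda=\gamma(2p+1)/p<1$. Choose $b_1\in(0,b_0]$ with $1-Cb_1>\lambda$, where $C$ is the constant in (\ref{point}). For $0<b\le b_1$, Proposition \ref{prop} with $\eta=M_n((2p+2)/b)^{2p}$ yields
\[
\big|\P(S_n/\sqrt D\le x)-\Phi(x)\big|\le C_{p,\gamma}\big(M_nb^{-2p}+be^{-\lambda x^2/2}\big).
\]
If $\eta\ge1$, this bound is trivial. The choice $b=\min\{b_1,(M_ne^{\lambda x^2/2})^{1/(2p+1)}\}$ gives (\ref{nonu}).

Now let $p>1$. Since $M_n\le N_n$, it suffices to prove the negative statements for $N_n$. We use slides of height $a$ with constant loss $Y=a$. Along such a slide, the conditional variances sum to at most $2a^2$, and the conditional moments of order $2p$ sum to at most $2a^{2p}$.

Fix $x\ge1$ and $0<a\le1$, and put $q=\Phi(x)-\Phi(x-a/2)$. Run a walk of duration $1$. If it ends in $(x-a/2,x]$, add a slide of height $a$. When the slide incurs no loss, $W_n>(x+a/2)/\sqrt{1+a^2/m}$, which exceeds $x$ for large $m$. Hence
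\[
\P(W_n>x)-\Phi(-x)\ge q/4-o(1),\qquad N_n\le(2+2^p)a^{2p}q+o(1).
\]
The inequality with $\gamma=p/(2p+1)$ would therefore imply
\[
1\le C_p'\Big(\big(ae^{-x^2/2}/q\big)^{2p/(2p+1)}+a^{2p}\Big)
\]
for a constant $C_p'$. For fixed $a$, we have $e^{-x^2/2}/q\to0$ as $x\to\infty$. Letting $a\to0$ afterwards gives a contradiction.

Finally, fix $q\in(0,1)$. With probability $q$ run only a slide of height $1$, and otherwise run a walk of duration $1$. For any $x$ and all large $m$, we have $N_n\le4q$ and
\[
\P(W_n>x)\ge\P(W_n=\sqrt m)\ge q/4.
\]
So among martingales with $N_n\le4q$, the largest error at $x$ does not tend to zero as $x\to\infty$. This proves the last statement. \qed

\subsection{Proof of Theorem \ref{th4}}

The upper bounds above were proved for $D=\cS_n$ and $D=1$ as well as for $D=[S]_n$. The lower bound (\ref{goal}) concerns only the sign of $S_n$, so it holds for all three normalizations. \qed

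\subsection{Proof of Theorem \ref{thAR}}

In this proof the constants may depend on the model. We may assume $\sigma=1$. Set $X_i=\sqrt{(1-\theta^2)/n}\;Y_i\varepsilon_{i+1}$ and $\F_i=\mathcal G_{i+1}$. The statistic in the theorem is then $S_n/\sqrt{\cS_n}$. Minkowski's inequality gives $\sup_i\E|Y_i|^{2p}<\infty$. Hence $\E(X^*)^{2p}\le Cn^{1-p}$ and $\E(X^*)^4\le C/n$.

Squaring the recursion and summing, we find
\[
n(\cS_n-1)=\sum_{i=1}^n(\varepsilon_i^2-1)+2\theta\sum_{i=1}^{n-1}Y_i\varepsilon_{i+1}-\theta^2Y_n^2 .
\]
By orthogonality of martingale differences, $\E|\cS_n-1|^2\le C/n$. Inequality (\ref{nonu}) for $S_n$, used with exponent $2$ in place of $p$, now shows that for all $n$ and $y>0$,
\[
\P\Big(\Big|\sum_{i=1}^nY_i\varepsilon_{i+1}\Big|>y\sqrt n\Big)\le C\big(e^{-cy^2}+n^{-1}\big).
\]

We also use Fuk's inequality \cite{Fuk}: if $p\ge2$ and the conditional $p$th absolute moments of martingale differences $d_i$ are bounded by a constant, then
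\[
\P\Big(\Big|\sum_{i=1}^nd_i\Big|>y\Big)\le Cny^{-p}+2e^{-cy^2/n},\qquad y>0,
\]
where $c$ and $C$ depend only on $p$ and that constant. Apply it to $d_i=\varepsilon_i^2-1$, and apply Markov's inequality to $Y_n^2$. Altogether,
\[
\P(|\cS_n-1|>t^2)\le C\big(n^{1-p}t^{-2p}+e^{-cnt^4}+n^{-1}\big),\qquad t>0.
\]
Thus $\kappa(\cS_n)=O(n^{-(p-1)/(2p+1)}+(n^{-1}\log n)^{1/4})$. The result follows from (\ref{mom}) and Theorem \ref{th4}. \qed

\end{document}
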